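\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\lk}{\rightsquigarrow}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{When only the cores are separable:\\ A sharp threshold for $k$-NN embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee and Zhang observed that the central vertices of a $k$-nearest-neighbor graph are easier to cluster than the graph as a whole. They modeled this with a concentric Gaussian mixture and asked for proofs in that model. We determine, up to factors $n^{o(1)}$, when the cores of this model can be clustered from the graph. The result covers every polynomial dimension $d$ and all $2\le k\le n^{o(1)}$.

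Let the centers be at distance $2\mu$, with $\mu\ge n^{\Omega(1)}$. The threshold is $\mu^4=d/n^{1/4}$. Above it, a polynomial-time algorithm labels a core of at least $n^{1/4}$ vertices without error. Below it, no algorithm beats guessing on any core. The whole graph cannot be clustered better than by guessing until $\mu^4$ reaches $d$, so there is a polynomially wide window in which only the cores are separable. We find the size exponent of the largest separable core in the hardest third of this window, and throughout it for the ordinary Gaussian mixture.

The factor $n^{1/4}$ is the root-mean-square in-degree, and reducing hubness provably raises the threshold. The lower bounds rest on a simulation of the dependent edge lengths from independent Gaussian observations, which remains valid when degrees are much larger than the dimension.
\end{abstract}

\section{Introduction}

A common way to cluster high-dimensional data is to join each point to its $k$ nearest neighbors and then work only with the resulting directed graph, the \emph{$k$-NN embedding}. Such a graph has two kinds of structure. It has communities, inherited from the clusters in the data. It also has a core-periphery structure, because a small set of central points, called hubs, receives most of the edges~\cite{RNI10}.

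Mukherjee and Zhang~\cite{MZ24} asked what the second structure tells us about the first. They ranked vertices by centrality, kept the top of the ranking, and found on single-cell data that the retained vertices were easier to cluster. To reproduce the effect they introduced the \emph{concentric GMM}, in which each community has a tight and a diffuse Gaussian layer around one center. Their theorems, however, concern a block model in which the cores are well separated by assumption. They left open the analysis of the concentric GMM, and the use of a clustering of the cores to cluster everything else.

Behind both problems is a basic question. \emph{Can the cores of a $k$-NN embedding be separable when the embedding as a whole is not, for any algorithm? If so, how weak can the signal be, and how many vertices can be labeled?}

\subsection{Contributions}

\begin{enumerate}
\item We find the information-theoretic threshold for clustering the cores of the concentric GMM from its $k$-NN embedding, and attain it in polynomial time.
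\item We show that this threshold is set by the strength of the core-periphery structure.
\item We show that the periphery is needed to cluster the cores, and that the clustered cores suffice to label all points once the vectors are consulted.
\end{enumerate}

We describe these in turn, ignoring factors $n^{o(1)}$.

\textbf{1. The threshold for the cores.} The two centers are at distance $2\mu$, with $\mu$ growing polynomially. Write $\mu^4=d\,n^{-\theta}$, so a larger $\theta$ means a weaker signal. For $0<\theta<1/4$, no algorithm labels the whole graph better than by guessing, yet a core can be labeled exactly. For $\theta>1/4$, no core can be labeled better than by guessing. For $1/6\le\theta<1/4$, the largest separable core has
\[
n^{\,1-\left(\sqrt3/2-\sqrt{1/4-\theta}\right)^2}
\]
vertices. This falls from $n^{2/3}$ to $n^{1/4}$, and then separability disappears abruptly. For the ordinary Gaussian mixture we also obtain the exponent for $\theta<1/6$.

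\textbf{2. Hubs carry the community information.} Hubs arise because the Euclidean distance favors points of small norm, and hubness reduction methods weaken this preference~\cite{FF19}. We give the norm term a weight $\lambda\in(0,1]$. The threshold is then
\[
\mu^4=d\big/n^{\lambda^2/(2+2\lambda^2)},
\]
and the denominator is the root-mean-square in-degree. As $\lambda\to0$, the window in which only the cores are separable closes.

\textbf{3. The role of the periphery.} For $1/6\le\theta<1/4$, no core can be clustered from its induced subgraph. The information is in the pairs of core vertices chosen by periphery vertices, even though the periphery cannot itself be labeled. In the other direction, one nearest-centroid step on the vectors extends the labels of the core to all $n$ points.

\textbf{Comparison with existing work.} The follow-up~\cite{MBZ25} to~\cite{MZ24} extends labels outward from the cores, under the assumption that the cores are further apart than their diameters. In our regime the distance between the centers is polynomially smaller than the diameter of a core. The usefulness of hubs for clustering was observed experimentally in~\cite{TRMI14}.

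If the vectors are observed, the threshold for two Gaussians is $\mu^4=\max(1,d/n)$ up to logarithms~\cite{Nda22}. The closest graph model is the Gaussian mixture block model of Li and Schramm~\cite{LS23}, which joins two points when their inner product is large; see also Fernandez and Zhu~\cite{FZ26}. That model has no norm term, and those papers recover almost all or all vertices. Li and Schramm raise the problem of lower bounds that account for the information lost in passing to the graph.

Our algorithm uses a mechanism known from lopsided bipartite block models, where the small side is recovered through paths of length two~\cite{FPV15,FP16}. Here there is no given bipartition, and the edges are dependent through both the geometry and the competition for $k$ slots. Our lower bound ends with information percolation~\cite{AB20,PW20}, which requires independent edges. Geometric graphs are known to resemble independent-edge graphs when the dimension is large compared with the degrees~\cite{BDER16,LMSY22}. We prove a one-sided comparison that allows degrees far above $d$. One step inverts a Gaussian convolution by a signed kernel, an idea also used by Lou, Bresler and Pananjady~\cite{LBP25}.

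\section{Core recovery in the concentric GMM}

\begin{definition}[Concentric GMM and its embedding]
Fix $\pi\in(0,1]$, $\sigma_0>1$ and $\lambda\in(0,1]$. For $i\in V=\{1,\dots,n\}$, independently draw a uniform label $y_i\in\{\pm1\}$, a scale $\sigma_i$ equal to $1$ with probability $\pi$ and to $\sigma_0$ otherwise, and
\[
x_i\sim\mathcal N(\mu y_ie_1,\ \sigma_i^2I_{d+1}).
\]
The graph $G$ has edges from $i$ to the set $N(i)$ of the $k$ indices $j\ne i$ with the smallest values of $\lambda|x_j|^2-2\ip{x_i}{x_j}$. We write $G^+$ for $G$ together with all norms $|x_i|$ and the Euclidean lengths of all its edges.
\end{definition}

We call a point \emph{inner} if $\sigma_i=1$ and \emph{outer} otherwise. This is the symmetric case of the model of~\cite{MZ24}, with random layer sizes, and $\pi=1$ is the ordinary mixture. For $\lambda=1$, $G$ is the Euclidean $k$-NN embedding. The limit $\lambda=0$ is the hubness reduction of~\cite{HSKFR16} that subtracts the squared distance to the mean. Throughout,
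\begin{equation}\label{eq:regime}
2\le k\le n^{o(1)},\qquad d=n^{\gamma+o(1)},\qquad \eps^2:=\mu^4/d=n^{-\theta+o(1)},\qquad 0<\theta<\gamma,
\end{equation}
with $\gamma$ and $\theta$ fixed. The condition $\theta<\gamma$ says that $\mu$ grows polynomially.

\begin{definition}[Depth and cores]
The depth of vertex $j$ is
\[
\alpha_j=\frac{d+\mu^2-|x_j|^2}{2\sqrt{d\log n}}.
\]
For $0\le\alpha<1$, the core of depth $\alpha$ is $\C_\alpha=\{j:\alpha_j\ge\alpha\}$.
\end{definition}

Replacing $|x_j|^2-\mu^2$ by the squared distance from $x_j$ to its own center changes the depth by $o(1)$. Thus $\C_\alpha$ is the union of the central parts of the two communities. It has $n^{1-\alpha^2+o(1)}$ vertices. It is also balanced, because depth is independent of the label.

\begin{definition}[Performance of an algorithm]
An algorithm knows the parameters and outputs $\hat y\in\{-1,0,1\}^V$, where $0$ means that it abstains. It \emph{recovers} a set $S$ if, with probability $1-o(1)$, $\hat y=y$ on $S$ or $\hat y=-y$ on $S$. The set $S$ is \emph{unrecoverable} if, for some $c>0$, every algorithm satisfies $|\sum_{i\in S}\hat y_iy_i|\le n^{-c}|S|$ with probability $1-o(1)$.
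\end{definition}

Since abstention is allowed, no ranking can select an $n^{-o(1)}$ fraction of an unrecoverable set on which clustering beats guessing.

\subsection{High-level explanation via common in-neighbors}

Define
\begin{gather*}
\rho=\frac{\lambda}{\sqrt{\lambda^2+2}},\qquad
\theta_*=\frac{\rho^2}{1+\rho^2}=\frac{\lambda^2}{2+2\lambda^2},\qquad
\alpha_*=\frac{2\rho}{1+\rho^2},\\
f(\alpha)=\frac{(1-\rho\alpha)^2}{1-\rho^2},\qquad
H(\alpha,\beta)=2-\beta^2-f(\alpha)-f(\beta),\qquad
\Phi(\alpha)=H(\alpha,\max(\alpha,\rho)).
\end{gather*}
Completing squares gives
\begin{equation}\label{eq:squares}
\alpha^2+f(\alpha)=1+\frac{(\alpha-\rho)^2}{1-\rho^2},\qquad
H(\alpha,\alpha)=2\theta_*-\frac{1+\rho^2}{1-\rho^2}(\alpha-\alpha_*)^2 .
\end{equation}
So $\Phi$ is continuous and strictly increasing on $[0,\alpha_*]$, with $\Phi(0)<0$, $\Phi(\rho)=\rho^2$ and $\Phi(\alpha_*)=2\theta_*$. For $\theta<\theta_*$, the \emph{critical depth} $\alpha_c\in(0,\alpha_*)$ is defined by $\Phi(\alpha_c)=2\theta$.

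The following heuristic explains these quantities. Think of an edge $i\to j$ as a vote of $i$ for $j$. An inner point votes for a given point of depth $\alpha$ with probability about $n^{-f(\alpha)}$. The labels change this probability by a factor of about $1\pm\eps$. A typical vertex meets only its own $k$ edges, which say almost nothing about its label.

A vertex of depth $\alpha$, on the other hand, shares $n^{H(\alpha,\beta)}$ voters with the vertices of depth $\beta$. The label of a shared voter is unknown, so each one gives a bias of order $\eps^2$, and $\eps^{-4}=n^{2\theta}$ of them are needed. The most useful reference depth $\beta\ge\alpha$ is $\max(\alpha,\rho)$. This suggests that $\C_\alpha$ can be labeled when $\Phi(\alpha)>2\theta$, which is possible for some $\alpha$ exactly when $\theta<\theta_*$.

\subsection{Recovering the cores}

Let $K_1(\alpha)$ be the probability that a new point votes for a planted point of depth $\alpha$. Let $K_0(\alpha,\alpha')$ be the probability that it votes for both of two planted points with depths $\alpha,\alpha'$, orthogonal noise, and independent uniform labels. These functions depend only on the parameters. They are defined precisely in Appendix~\ref{app:upper}.

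Given $\alpha\in(\alpha_c,\alpha_*)$, choose constants
\begin{equation}\label{eq:schedule}
\alpha_*=\beta_0>\dots>\beta_R=\max(\alpha,\rho),\qquad \beta_{R+1}=\alpha,\qquad H(\beta_{t+1},\beta_t)>2\theta\quad(0\le t\le R).
\end{equation}
Small enough steps work, because $H(\beta,\beta)=\Phi(\beta)>2\theta$ on $[\beta_R,\alpha_*]$ and $H(\alpha,\beta_R)=\Phi(\alpha)>2\theta$.

\begin{algorithm}[ht]
\caption{Clustering a core by common in-neighbors}\label{alg}
\begin{algorithmic}[1]
\STATE Let $A=\{1,\dots,\lfloor n/2\rfloor\}$ and $B=V\setminus A$.
\STATE Let $C_j=\#\{i\in A:j\in N(i)\}$ and $C_{jl}=\#\{i\in A:j,l\in N(i)\}$.
\STATE Estimate depths by $\hat\alpha_j=K_1^{-1}(C_j/|A|)$, clipped to the domain of $K_1$.
\STATE Set $M_{jl}=C_{jl}-|A|K_0(\hat\alpha_j,\hat\alpha_l)$ for $j\ne l$, and $M_{jj}=0$.
\STATE Let $\hat T(\beta)=\{l\in B:\beta\le\hat\alpha_l\le\beta+1/\log n\}$.
\STATE On the index set $\hat T(\alpha_*)$, maximize $\ip MY$ subject to $Y\succeq0$ and $Y_{jj}=1$. Let $\hat y$ be the signs of a column of the optimizer.
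\FOR{$t=0,\dots,R$}
\STATE For all $j\in V$ simultaneously, set $\hat y_j\gets\sign\sum_{l\in\hat T(\beta_t)}M_{jl}\hat y_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery]\label{thm:upper}
Let $\theta<\theta_*$ and $\alpha_c<\alpha<\alpha_*$. Algorithm~\ref{alg} runs in polynomial time and recovers $\C_\alpha$, and hence every deeper core, from the unweighted graph $G$.
\end{theorem}

\subsection{Matching lower bounds}

The next theorem places no limit on computation.

\begin{theorem}[Impossibility]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[i)] If $\theta>\theta_*$, then $V$ and every core $\C_\alpha$, $0\le\alpha<1$, are unrecoverable from $G^+$.
\item[ii)] Let $\theta<\theta_*$. Put $\alpha_c^-=\alpha_c$ if $\pi=1$ or $2\theta\ge\rho^2$, and $\alpha_c^-=\sqrt{2\theta}$ otherwise. Then $V$ and every $\C_\alpha$ with $\alpha<\alpha_c^-$ are unrecoverable from $G^+$.
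\end{enumerate}
\end{theorem}

Thus $\theta_*$ is the threshold for every $\pi$ and $\sigma_0$. The critical depth is also sharp, except when an outer layer is present and $2\theta<\rho^2$. In that case we only locate it between $\sqrt{2\theta}$ and $\alpha_c$.

For the Euclidean embedding, $\rho^2=1/3$, $\theta_*=1/4$ and $\alpha_*=\sqrt3/2$. The theorems then read as follows, with sizes up to factors $n^{o(1)}$.

\begin{center}
\begin{tabular}{lll}
\toprule
Signal $\mu^4=d\,n^{-\theta}$ & Critical depth $\alpha_c$ & Largest separable core\\
\midrule
$0<\theta<1/6$ \ (sharp for $\pi=1$) & $\sqrt3-\sqrt{2-4\theta}$ & from $n^{2\sqrt6-4}$ down to $n^{2/3}$\\
$1/6\le\theta<1/4$ & $\sqrt3/2-\sqrt{1/4-\theta}$ & from $n^{2/3}$ down to $n^{1/4}$\\
$\theta>1/4$ & none & none\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Idea of the lower bound.} We reveal almost all of every vector, leaving a little noise hidden in one block of coordinates. Adjacent vertices use different blocks, so inner products are linear in the hidden noise. We then remove vertices from the shallowest to the deepest. The hidden noise of each vertex is used to mask its few edges to deeper vertices.

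A vertex with $D$ in-edges has already been measured $D$ times, so only a fraction $1/(1+D/d)$ of its noise variance is left. This loss turns out to be affordable. The percolation argument needs the mean of $(1+D/d)^2$ to be bounded. Below the threshold the mean of $D^2$ is less than $\eps^{-4}\le d^2$, so this holds.

\section{What the periphery contributes}

The pipeline of~\cite{MZ24} clusters the subgraph induced by the top of a ranking. At weak signal, this discards the information that makes the core separable.

\begin{theorem}[The periphery is needed]\label{thm:induced}
Let $0\le\alpha<1$ and $\alpha^2>2(\theta_*-\theta)$. Then $\C_\alpha$ is unrecoverable from all the norms together with all edges that start in $\C_\alpha$ and their lengths.
\end{theorem}

For $\lambda=1$ and $1/6\le\theta<1/4$, this applies to every $\alpha\ge\alpha_c$, and Theorem~\ref{thm:lower} applies to every $\alpha<\alpha_c$. So no core can be clustered from its induced subgraph, although every core with $\alpha>\alpha_c$ can be clustered exactly from $G$.

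By Theorem~\ref{thm:lower}, the labels of a core cannot be extended to $V$ using the graph. They can be extended using the vectors.

\begin{theorem}[From the core to the whole dataset]\label{thm:extend}
Let $\theta<\theta_*$, and let $\hat y$ be the labels found in line 6 of Algorithm~\ref{alg}. The rule
\[
i\mapsto\sign\sum_{l\in\hat T(\alpha_*)\setminus\{i\}}\hat y_l\ip{x_i}{x_l}
\]
recovers $V$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:extend} are proved in Appendix~\ref{app:upper}, and Theorems~\ref{thm:lower} and~\ref{thm:induced} in Appendix~\ref{app:lower}.

\section{Conclusion}

In high dimension, the cores of a $k$-NN embedding become separable at a polynomially weaker signal than the graph as a whole, and the in-degrees determine by how much. Several questions remain.

\begin{enumerate}
\item We determine exponents. The behavior at $\theta=\theta_*$ and at $\alpha=\alpha_c$ is open.
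\item The critical depth is open when $\pi<1$ and $2\theta<\rho^2$. There, outer points may be the main voters for shallow hubs.
\item The lower bounds cover cores and their subsets of density $n^{-o(1)}$. They do not cover all adaptively chosen sets that are polynomially sparse in every core containing them.
\item Algorithm~\ref{alg} uses the parameters of the model. A parameter-free version, more communities, and the case $\lambda>1$, which strengthens the hubs, would all be of interest.
\end{enumerate}

\begin{thebibliography}{HSKFR16}
\small
\bibitem[AB20]{AB20} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30, 2020. arXiv:1806.03227.
\bibitem[Ban18]{Ban18} A. S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.} 18, 2018.
\bibitem[BBLM05]{BBLM05} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 2005.
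\bibitem[BDER16]{BDER16} S. Bubeck, J. Ding, R. Eldan and M. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 2016.
\bibitem[FF19]{FF19} R. Feldbauer and A. Flexer. A comprehensive empirical comparison of hubness reduction in high-dimensional spaces. \emph{Knowl. Inf. Syst.} 59, 2019.
\bibitem[FP16]{FP16} L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. \emph{COLT}, 2016.
\bibitem[FPV15]{FPV15} V. Feldman, W. Perkins and S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. \emph{NeurIPS}, 2015.
\bibitem[FZ26]{FZ26} M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
\bibitem[HSKFR16]{HSKFR16} K. Hara, I. Suzuki, K. Kobayashi, K. Fukumizu and M. Radovanovi\'c. Flattening the density gradient for eliminating spatial centrality to reduce hubness. \emph{AAAI}, 2016.
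\bibitem[LBP25]{LBP25} M. Lou, G. Bresler and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.
\bibitem[LM00]{LM00} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem[LMSY22]{LMSY22} S. Liu, S. Mohanty, T. Schramm and E. Yang. Testing thresholds for high-dimensional sparse random geometric graphs. \emph{STOC}, 2022.
\bibitem[LS23]{LS23} S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979, 2023.
\bibitem[MBZ25]{MBZ25} C. S. Mukherjee, J. Bae and J. Zhang. CoreSPECT: Enhancing clustering algorithms via an interplay of density and geometry. arXiv:2507.08243, 2025.
\bibitem[MZ24]{MZ24} C. S. Mukherjee and J. Zhang. A multi-core periphery perspective: Ranking via relative centrality. arXiv:2406.04487, 2024.
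\bibitem[Nda22]{Nda22} M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2022.
\bibitem[PW20]{PW20} Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2, 2020.
\bibitem[RNI10]{RNI10} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: Popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem[TRMI14]{TRMI14} N. Toma\v{s}ev, M. Radovanovi\'c, D. Mladeni\'c and M. Ivanovi\'c. The role of hubness in clustering high-dimensional data. \emph{IEEE Trans. Knowl. Data Eng.} 26, 2014.
\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\appendix

\section{Preliminary bounds}\label{app:prelim}

\paragraph{Conventions.} A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $X\lesssim Y$ if $X\le n^{o(1)}Y$ w.o.p., with a deterministic $o(1)$ that is uniform over all indices. We write $\tO(Y)$ for a quantity whose absolute value is $\lesssim Y$. Such bounds survive polynomial union bounds. By Markov's inequality, they also survive averaging over any family of polynomially bounded variables, when $Y\ge n^{-O(1)}$. The constant $c>0$ depends only on the fixed parameters and may decrease from line to line. Put
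\[
\ell=\sqrt{2\log n},\qquad \zeta=n^{-\theta_*}.
\]
Since $\lambda\le1$, we have $\theta_*\le1/4$. We often use $1/d=\eps^2/\mu^4\le n^{-c}\eps^2$.

\begin{fact}\label{fact}
\leavevmode
\begin{enumerate}
\item[i)] \emph{(Bernstein~\cite{Tro12}.)} Let $Y_i$ be independent symmetric matrices of polynomial dimension with $\|Y_i\|\le b$. Then $\|\sum(Y_i-\E Y_i)\|\lesssim b+\|\sum\E Y_i^2\|^{1/2}$. If $Y_i\succeq0$, then $\|\sum Y_i\|\lesssim b+\|\sum\E Y_i\|$.
\item[ii)] \emph{(Efron--Stein for moments~\cite{BBLM05}.)} Let $Z$ be a function of independent variables, and let $Z^{(l)}$ be its value after resampling the $l$-th. For $q\ge2$, $\|Z-\E Z\|_q\le C\sqrt q\,\|(\sum_l(Z-Z^{(l)})^2)^{1/2}\|_q$.
\item[iii)] If $v$ is uniform on the unit sphere of $\R^d$, then $\E e^{\sqrt d\ip tv}\le e^{|t|^2/2}$.
\end{enumerate}
\end{fact}

When the summands in i) are bounded only w.o.p., we truncate them first.

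\paragraph{Typical points.} Write a point as $x=(u,w)\in\R\times\R^d$, with $w=rv$ and $|v|=1$. Since $\mu\ge n^c$, w.o.p.\ $y_i=\sign u_i$ for all $i$, and we use this as the label from now on. Let $\nu$ be the law of one point conditioned on
\[
\big||u|-\mu\big|\le\log n,\qquad |r^2-\sigma^2d|\le\sqrt d\log n,\qquad \text{depth}\le\bar\alpha:=1+1/\ell .
\]
All $n$ points satisfy these conditions with probability $1-o(1)$. For the last one, use $\Pr(\chi^2_d\le d-2\sqrt{dt})\le e^{-t}$~\cite{LM00} and $|u^2-\mu^2|\le n^{-c}\sqrt d$. In this appendix and the next, the points are therefore taken i.i.d.\ from $\nu$. Under $\nu$, the label and the direction $v$ are uniform, and independent of each other and of $(\sigma,|u|,r)$.

Outer points have depth at most $-n^c$. By Stirling's formula for the $\chi^2_d$ density, depth has density $n^{-\alpha^2+o(1)}$, uniformly for $\alpha\in[0,1]$. Hence
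\begin{equation}\label{eq:count}
\#\{j:\alpha_j\ge\alpha\}\lesssim n^{1-\alpha^2}\qquad(0\le\alpha\le1).
\end{equation}
For fixed $\alpha<1$, Chernoff's bound shows that $n^{1-\alpha^2+o(1)}$ depths lie in $[\alpha,\alpha+1/\log n]$.

Let $\rho_\sigma=\lambda/\sqrt{\lambda^2+2\sigma^2}\le\rho$, and let $f_\sigma$ be $f$ with $\rho_\sigma$ in place of $\rho$. With $\alpha^+=\max(\alpha,0)$, put
\[
p_\sigma(\alpha)=n^{-f_\sigma(\alpha^+)},\qquad p(\alpha)=\max_\sigma p_\sigma(\alpha),
\]
where $\sigma$ ranges over the scales of positive probability. These functions are nondecreasing on the range of depths and are at least $n^{-3/2}$. The expression $(1-\rho\alpha)^2/(1-\rho^2)$ decreases in $\rho$ on $[0,\alpha]$, so $p(\alpha)=n^{-f(\alpha)}$ for $\alpha\ge\rho$. Group the depths into short intervals and use~\eqref{eq:squares}, for each $\rho_\sigma$, together with~\eqref{eq:count}. This gives
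\begin{equation}\label{eq:sums}
\sum_jp(\alpha_j)\lesssim1,\qquad \sum_jp(\alpha_j)^2\lesssim n^{2\theta_*-1}\le\zeta^2 .
\end{equation}
In particular, $\E\,p(\alpha_j)\lesssim1/n$ and $\max_jp(\alpha_j)\lesssim\zeta$.

\paragraph{Scores.} A point $x$ votes for the $k$ points $x'$ of highest score
\begin{equation}\label{eq:score}
s(x,x')=\frac{\ip x{x'}+\frac\lambda2(d+\mu^2-|x'|^2)}{\sqrt d}
=\frac{uu'}{\sqrt d}+\frac{rr'}d\,g+\frac{\lambda\ell\alpha'}{\sqrt2},\qquad g=\sqrt d\ip v{v'},
\end{equation}
where $\alpha'$ is the depth of $x'$. Let $\sigma$ be the scale of $x$ and put $t_\sigma=\ell\sqrt{\sigma^2+\lambda^2/2}$. For inner $x'$ and $|g|\le\log n$,
\begin{equation}\label{eq:score2}
s(x,x')/t_\sigma=\sqrt{1-\rho_\sigma^2}\;g/\ell+\rho_\sigma\alpha'+O(n^{-c}).
\end{equation}

\begin{lemma}\label{lem:score}
There is $\eta_n\to0$ with the following properties. Write $x\lk x'$ if $s(x,x')\ge(1-\eta_n)t_\sigma$.
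\begin{enumerate}
\item[i)] Given $x$, among $n-O(1)$ independent points, w.o.p.\ at least $k$ satisfy $x\lk x'$. With probability $1-o(1)$, none has score above $(1+\eta_n)t_\sigma$.
\item[ii)] If $x\lk x'$, then $g\ge\sqrt{2\log(1/p_\sigma(\alpha'))}-o(\ell)$.
\item[iii)] Fix at most three points $x_j$ whose directions have inner products at most $d^{-1/2}\log n$ in absolute value. Then $\Pr(x\lk x_j\text{ for all }j\mid\sigma,u,r)\lesssim\prod_jp_\sigma(\alpha_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. With probability $n^{-(1-\eta)^2+o(1)}$, a point has $\alpha'\ge(1-\eta)\rho_\sigma$ and $g\ge(1-\eta)\ell\sqrt{1-\rho_\sigma^2}$. So w.o.p.\ there are $n^c$ such points, and each has score at least $(1-\eta-o(1))t_\sigma$. Conversely, a score of $(1+\eta)t_\sigma$ requires $((\alpha')^+)^2+(g/\ell)^2\ge(1+\eta-o(1))^2$, by Cauchy--Schwarz. This has probability at most $n^{-(1+\eta)^2+o(1)}$. Letting $\eta\to0$ slowly proves i).

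For ii), the score increases with $g$, so solve~\eqref{eq:score2} for $g$. An outer $x'$ would need $g\ge n^c$.

For iii), let $b_j$ be the lower bounds in ii) and apply Fact~\ref{fact} iii) with $t=\sum b_jv_j$. The probability is at most $\exp(-\sum b_j^2+|t|^2/2)=\exp(-\sum b_j^2/2+o(1))$.
\end{proof}

By i), w.o.p.\ every edge $i\to j$ has $x_i\lk x_j$. The hypothesis of iii) holds w.o.p.\ for any polynomial number of independent points, and we assume it without further mention.

\section{Analysis of Algorithm~\ref{alg}}\label{app:upper}

Let $J\subset V$ have size one or two. Let $K_J$ be the conditional probability, given $(x_j)_{j\in J}$, that a new point from $\nu$ has all of $J$ among its $k$ highest scores in $x_1,\dots,x_n$. Put $W_J=\max_\sigma\prod_{j\in J}p_\sigma(\alpha_j)$. Then $K_J\lesssim W_J$ by Lemma~\ref{lem:score}.

Call a point \emph{ideal} if $|u|=\mu$. For depths in $[0,\bar\alpha]$, let $K_1(\alpha)$ be the value of $K_J$ for one ideal point of depth $\alpha$. Let $K_+(\alpha,\alpha')$ and $K_-(\alpha,\alpha')$ be its values for two ideal points with orthogonal directions and with equal or opposite labels, respectively. Set
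\[
K_0=(K_++K_-)/2,\qquad \Delta=(K_+-K_-)/2.
\]
Sampling computes these functions to additive error $n^{-5}$ in polynomial time. This is below every error allowed in the proof, so we treat them as exact.

\begin{lemma}[One voter]\label{lem:kernel}
For $\alpha\in[0,\bar\alpha]$, both $K_1(\alpha)$ and $K_1'(\alpha)$ equal $n^{o(1)}p(\alpha)$. For points of nonnegative depth,
\begin{align*}
K_{\{j\}}&=K_1(\alpha_j)+\tO(W_{\{j\}}\eps^2/\mu),\\
K_{\{j,l\}}&=K_0(\alpha_j,\alpha_l)+y_jy_l\Delta(\alpha_j,\alpha_l)+\kappa_{jl}\ip{v_j}{v_l}+\tO(W_{\{j,l\}}\eps^2/\mu),
\end{align*}
where $\kappa_{jl}=\kappa_{lj}$ does not depend on the directions. Moreover $|\kappa_{jl}|$ and $|\nabla K_0(\alpha_j,\alpha_l)|$ are $\lesssim W_{\{j,l\}}$, and $\Delta(\alpha_j,\alpha_l)\gtrsim\eps^2W_{\{j,l\}}$.
\end{lemma}

\begin{proof}
We treat $J=\{j,l\}$ first. Condition on $(\sigma,|u|,r)$ for the new point. Let $\bar s$ be its $(k-1)$-th highest score outside $J$. By the symmetries of $\nu$, $\bar s$ is independent of the label and direction of the new point. W.o.p.\ $(1-\eta_n)t_\sigma\le\bar s\le\log^2n$. The complementary event contributes negligibly to all expressions below, including derivatives, which are polynomially bounded.

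Define $b=(b_j,b_l)$ and $z=(z_j,z_l)$ by
\[
b_j=\frac d{rr_j}\Big(\bar s-\frac{\lambda\ell\alpha_j}{\sqrt2}\Big),\qquad z_j=\frac{\sqrt d\,|u|u_j}{rr_j}.
\]
Then $|z_j|=\Theta(\eps)$ and $b_j\ge\ell\sqrt{f_\sigma(\alpha_j)}-o(\ell)$. With probability $1-o(1)$, the latter is an equality up to $o(\ell)$. Put $a=\ip{v_j}{v_l}$. By~\eqref{eq:score},
\begin{equation}\label{eq:K}
K_J=\tfrac12\E\big[\Psi_a(b-z)+\Psi_a(b+z)\big],
\end{equation}
where $\Psi_a$ is the joint upper tail of $\sqrt d(\ip v{v_j},\ip v{v_l})$. This pair has density
\[
\psi_a(g,g')=\frac{c_d}{\sqrt{1-a^2}}\Big(1-\frac{g^2-2agg'+g'^2}{d(1-a^2)}\Big)_+^{(d-4)/2},\qquad c_d=\Theta(1).
\]
Consequently $\Psi_0$ and its first two derivatives are $\lesssim p_\sigma(\alpha_j)p_\sigma(\alpha_l)$ within distance $1$ of $b$.

\emph{The angle.} The mass outside $|g|,|g'|\le\log n$ is negligible. Inside, the first two $a$-derivatives of $\log\psi_a$ are $O(\log^2n)$. Expanding at $a=0$ gives the linear term $\kappa_{jl}a$, with $|\kappa_{jl}|\lesssim W_J$, and a remainder $\tO(W_Ja^2)=\tO(W_J/d)$.

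\emph{The first coordinates.} Now take $a=0$ and move $u_j,u_l$ to $y_j\mu,y_l\mu$, keeping the depths fixed. Then $r_j^2$ and $r_l^2$ change by $\tO(\mu)$. So $b$ changes by $\tO(\mu/d)$ and $z$ by $\tO(\eps/\mu)$. The integrand of~\eqref{eq:K} is even in $z$, so its $z$-gradient is $\tO(\eps W_J)$. The total change is $\tO(W_J(\mu/d+\eps^2/\mu))=\tO(W_J\eps^2/\mu)$. This proves the expansion.

\emph{The labels.} By inclusion--exclusion in~\eqref{eq:K}, $K_+-K_-$ is half the expected $\psi_0$-mass of the rectangle with center $b$ and sides $2|z_j|,2|z_l|$. With constant probability, $\sigma$ attains the maximum in $W_J$ and $\bar s=(1+o(1))t_\sigma$. The density on the rectangle is then $n^{o(1)}W_J$. Hence $\Delta\gtrsim\eps^2W_J$.

\emph{The depths.} We have $\partial(b_j\pm z_j)/\partial\alpha_j=-(1+o(1))\lambda\ell/(\sqrt2\sigma)$, which bounds $\nabla K_0$.

For $J=\{j\}$, formula~\eqref{eq:K} holds with the one-dimensional tail and with $\bar s$ the $k$-th highest score outside $J$. The same steps give the expansion of $K_{\{j\}}$. The tail and the density at $b_j\pm z_j$ are $\lesssim p(\alpha_j)$, and are $\gtrsim p(\alpha_j)$ with constant probability. Together with the formula for the depth derivative, this gives the claims on $K_1$ and $K_1'$.
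\end{proof}

Voters are not independent, since each is also a candidate. The next lemma shows that this matters little when the voters being counted are a small fraction of all points.

\begin{lemma}[Many voters]\label{lem:votes}
Fix $A'\subset V$. Let $\mathcal J$ be a family of subsets of $V\setminus A'$ of size one or two, determined by the points outside $A'$, with $\sum_{J\in\mathcal J}W_J\lesssim\zeta$. Put
\[
Z_J=\#\{i\in A':J\subset N(i)\}-|A'|K_J,\qquad U=n\max_j\sum_{J\in\mathcal J,\,J\ni j}W_J .
\]
Then each of the following is $\lesssim1+\sqrt U+\zeta U$:
\begin{enumerate}
\item[i)] $|\sum_{J\ni j}c_JZ_J|$, for any $j$ and any $c_J\in[-1,1]$ determined by the points outside $A'$;
\item[ii)] the operator norm of the matrix with entries $Z_{\{j,l\}}$ for pairs $\{j,l\}\in\mathcal J$ and zeros elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x\lk J$ if $x\lk x_j$ for all $j\in J$. For a configuration $X$, let $\chi_J(x;X)$ indicate that $x\lk J$ and that $J$ is among the $k$ highest scores of $x$ in $X$. Put $\hat K_J(X)=\int\chi_J(x;X)\,d\nu(x)\lesssim W_J$.

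\emph{Averaging over the competitors.} Given $(x_j)_{j\in J}$, the mean of $\hat K_J$ is $K_J$ up to a negligible error. Replace $x_l$, $l\notin J$, by an independent copy $x_l'$ of depth $\alpha_l'$. This changes $\chi_J(x;X)$ only if $x\lk J$ and also $x\lk x_l$ or $x\lk x_l'$. By Lemma~\ref{lem:score} iii), $\hat K_J$ changes by $\tO(W_J(p(\alpha_l)+p(\alpha_l')))$. Fact~\ref{fact} ii), for arbitrarily large fixed $q$, and~\eqref{eq:sums} give
\begin{equation}\label{eq:Khat}
|\hat K_J-K_J|\lesssim\zeta W_J .
\end{equation}

\emph{Separating voters from competitors.} Condition on the points outside $A'$. Let $\mathcal R$ be the set of $x$ with $x\lk J$ for some $J\in\mathcal J$. Take independent copies $x_i'$ for $i\in A'$, and let $I=\{i\in A':x_i\in\mathcal R\text{ or }x_i'\in\mathcal R\}$. Put
\[
(x_i^{\rm v},x_i^{\rm c})=(x_i,x_i')\ \text{ if }i\in I,\qquad (x_i^{\rm v},x_i^{\rm c})=(x_i',x_i)\ \text{ if }i\notin I .
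\]
Each pair is swapped on a symmetric event, so all these points are again i.i.d. Let $X^{\rm c}$ consist of the $x_i^{\rm c}$ and the points outside $A'$. It has the law of the original sample, so~\eqref{eq:Khat} applies to it.

Given $X^{\rm c}$, the counts $\widetilde C_J=\sum_{i\in A'}\chi_J(x_i^{\rm v};X^{\rm c})$ are sums of i.i.d.\ terms, with means $|A'|\hat K_J(X^{\rm c})$. In ii), each voter contributes a nonnegative symmetric matrix $Y_i$ with row sums at most $k$. The row sums of $\sum_i\E Y_i^2$ are therefore $\lesssim U$. Fact~\ref{fact} i) and~\eqref{eq:Khat} prove ii) for $\widetilde C_J-|A'|K_J$. The scalar case gives i) in the same way.

\emph{Comparing the counts.} If $x_i\notin\mathcal R$, then $x_i^{\rm v}\notin\mathcal R$, and w.o.p.\ $i$ contributes to neither the true count nor $\widetilde C_J$. If $x_i\in\mathcal R$, then $x_i^{\rm v}=x_i$. Its $k$ best points are then the same in the two configurations, unless $x_i\lk x_l$ for some $l\in I\setminus\{i\}$ or $x_i\lk x_l'$ for some $l\in I$. Call $i$ \emph{bad for $j$} if this happens and $x_i\lk J$ for some $J\ni j$. It suffices to show that $\lesssim1+\zeta U$ voters are bad for each $j$. Indeed, each changes $O(k)$ of the counts with $J\ni j$, and the norm of a symmetric matrix is at most its largest absolute row sum.

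Given $(\sigma,u,r)$ for both copies of every point, the events $l\in I$ are independent and have probability $\lesssim\zeta$. By~\eqref{eq:sums} and Fact~\ref{fact} i),
\[
\sum_{l\in I}\big(p(\alpha_l)+p(\alpha_l')\big)\lesssim\zeta .
\]
Fix a partition of $A'$ into two parts and condition on the points of the second. Voters in the first part are independently bad for $j$ because of some $l$ in the second, each with probability $\lesssim\zeta U/n$ by Lemma~\ref{lem:score} iii). So there are $\lesssim1+\zeta U$ of them. A uniformly random partition separates a given ordered pair $i\ne l$ in this way with probability $1/4$. Averaging over partitions thus handles all $l\ne i$. The remaining events, which involve $x_i\lk x_i'$, are independent and have probability $\lesssim U/n^2$ each.
\end{proof}

\begin{lemma}[Geometric noise]\label{lem:gram}
Let $v_1,\dots,v_m$, $m\le n$, be independent uniform directions. Let $c_{jl}=c_{lj}\in[-1,1]$ be fixed, with $c_{jj}=0$. Then
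\[
\Big|\sum_lc_{jl}\ip{v_j}{v_l}\Big|\lesssim\sqrt{m/d},\qquad \big\|(c_{jl}\ip{v_j}{v_l})_{j,l}\big\|\lesssim1+m/d.
\]
\end{lemma}

\begin{proof}
The first bound is Bernstein's inequality given $v_j$. For the second, average over partitions as above. It then suffices to treat a block with disjoint row and column sets. Condition on the column directions. Their Gram matrix has norm $\lesssim1+m/d$ by Fact~\ref{fact} i). The rows $R_j$ are independent, with $|R_j|^2\lesssim m/d$ and $\|\E R_jR_j^\top\|\lesssim(1+m/d)/d$. Hence $\|\sum R_jR_j^\top\|\lesssim(1+m/d)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\theta<\theta_*$, we have $\zeta\le n^{-c}\eps^2$.

\emph{Step 1: in-degrees determine depths.} Fix $\alpha'\in(\alpha_c,\alpha)$. If $\alpha_j\ge\alpha'$, then
\[
np(\alpha_j)\ge n^{1-f(\alpha')}\ge n^{\Phi(\alpha')}\ge n^c\eps^{-4}.
\]
Apply Lemma~\ref{lem:votes} with $A'=A\setminus\{j\}$ and $\mathcal J=\{\{j\}\}$, and then Lemma~\ref{lem:kernel}. This gives $|C_j/|A|-K_1(\alpha_j)|\le n^{-c}\eps^2p(\alpha_j)$. By the bound on $K_1'$, there is a constant $c_0>0$ such that
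\[
|\hat\alpha_j-\alpha_j|\le\delta:=n^{-c_0}\eps^2\qquad\text{whenever }\alpha_j\ge\alpha'.
\]
If $\alpha_j<\alpha'$, then $C_j\lesssim np(\alpha')$, so $\hat\alpha_j\le\alpha'+o(1)$.

\emph{Step 2: the bands.} Let $\beta$ be one of $\beta_0,\dots,\beta_R$ and put $m=n^{1-\beta^2}$. Since $1-\alpha_*^2=(1-2\theta_*)^2\ge\theta_*$, we have $1/m\le\zeta$. Let $T$ be the set of $l\in B$ with $\alpha_l\in[\beta,\beta+1/\log n]$. Let $\partial T$ be the set of $l\in B$ whose depth is within $\delta$ of an endpoint of this interval. Then $\hat T=\hat T(\beta)$ differs from $T$ only inside $\partial T$. By the density estimate for depths,
\[
|T|=n^{o(1)}m,\qquad |\partial T|\lesssim1+\delta m\le n^{-c}\eps^2m .
\]
For $\alpha_j\ge\alpha'$, put $U_j=nm\max_\sigma p_\sigma(\alpha_j)p_\sigma(\beta)\ge n^{H(\alpha_j,\beta)}$. For $l\in T\cup\partial T$ with $l\ne j$, write
\[
M_{jl}=y_jy_lS_{jl}+E_{jl},\qquad S_{jl}=|A|\Delta(\alpha_j,\alpha_l),
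\]
and put $S_{jj}=E_{jj}=0$. Lemma~\ref{lem:kernel} and Step 1 give
\begin{equation}\label{eq:SE}
S_{jl}\gtrsim\eps^2U_j/m,\qquad E_{jl}=Z_{\{j,l\}}+|A|\kappa_{jl}\ip{v_j}{v_l}+O(n^{-c}\eps^2U_j/m),
\end{equation}
where $Z$ refers to the voters $A\setminus\{j\}$, and $|A||\kappa_{jl}|\lesssim U_j/m$.

\emph{Step 3: the rows.} We claim that, if $U_j\ge n^c\eps^{-4}$, then
\begin{equation}\label{eq:row}
\Big|\sum_{l\in\hat T}E_{jl}y_l\Big|\le n^{-c}\eps^2U_j .
\end{equation}
First sum over $T$. Lemma~\ref{lem:votes} applies, because $\sum_lW_{\{j,l\}}\le p(\alpha_j)\sum_lp(\alpha_l)\lesssim\zeta$. It bounds the contribution of $Z$ by $\tO(1+\sqrt{U_j}+\zeta U_j)$. Condition on everything except the directions. Lemma~\ref{lem:gram} then bounds the contribution of $\kappa$ by $\tO(U_j/\sqrt{md})$. Both bounds are at most $n^{-c}\eps^2U_j$.

Passing from $T$ to $\hat T$ costs at most
\[
\sum_{l\in\partial T}|E_{jl}|\lesssim\sum_{l\in\partial T\setminus\{j\}}C_{jl}+|\partial T|U_j/m\lesssim1+|\partial T|U_j/m,
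\]
where the last step is Lemma~\ref{lem:votes} with unit weights. This proves~\eqref{eq:row}. With~\eqref{eq:SE}, it gives
\begin{equation}\label{eq:sign}
y_j\sum_{l\in\hat T}M_{jl}y_l>0 .
\end{equation}

\emph{Step 4: the semidefinite program.} Take $\beta=\alpha_*$ and $U=n^{2\theta_*}$. Every $j\in T\cup\partial T$ has $U_j=n^{o(1)}U$. The family of all pairs in $T\cup\partial T$ satisfies
\[
\sum_JW_J\lesssim m^2p(\alpha_*)^2=n^{-2\theta_*(1-2\theta_*)}\le\zeta .
\]
By Lemmas~\ref{lem:votes} and~\ref{lem:gram}, on $T\cup\partial T$, and hence on its subset $\hat T$,
\[
\|E\|\lesssim1+\sqrt U+\zeta U+U(1/m+1/d)+n^{-c}\eps^2U\lesssim n^{-c}\eps^2U .
\]
We use the standard dual certificate~\cite{Ban18}. On $\hat T$, let $D=\diag(y_j(My)_j)$, so that $(D-M)y=0$. Conjugating $D-M$ by $\diag(y)$ gives the Laplacian with weights $S_{jl}$, plus a matrix of norm at most $\|Ey\|_\infty+\|E\|\le n^{-c}\eps^2U$. The second smallest eigenvalue of this Laplacian is at least $|\hat T|\min_{j\ne l}S_{jl}\gtrsim\eps^2U$. So $D-M\succeq0$, with kernel spanned by $y$. For feasible $Y$ we have $\ip MY=\operatorname{tr}D-\ip{D-M}Y$. The unique optimizer is therefore $yy^\top$.

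\emph{Step 5: the rounds.} After a global change of sign, $\hat y=y$ on $\hat T(\beta_0)$. Suppose that $\hat y=y$ on $\hat T(\beta_t)$ before round $t$. By~\eqref{eq:schedule} and~\eqref{eq:sign}, after that round $\hat y_j=y_j$ whenever $\alpha_j\ge\beta_{t+1}-\delta$. This includes all of $\hat T(\beta_{t+1})$. After round $R$ it includes $\C_\alpha$. \qed

\paragraph{In-degrees.} By Lemma~\ref{lem:score}, vertex $j$ has in-degree $\lesssim1+np(\alpha_j)$. By Lemmas~\ref{lem:kernel} and~\ref{lem:votes}, each vertex of $\C_{\alpha_*}$ has in-degree $\gtrsim n^{1-f(\alpha_*)}$. With~\eqref{eq:squares} and~\eqref{eq:sums}, the root-mean-square in-degree is $n^{\theta_*+o(1)}$, as stated in the introduction.

\subsection{Proof of Theorem~\ref{thm:extend}}

Use the band $T$ at $\beta=\alpha_*$. Bernstein's inequality over the directions gives
\[
y_i\sum_{l\in T\setminus\{i\}}y_l\ip{x_i}{x_l}=(1+o(1))\mu^2|T|+\tO(\sqrt{md}).
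\]
Replacing $T$ by $\hat T$ changes the sum by $\tO(|\partial T|\sqrt d)$. Since $\mu^2=\eps\sqrt d$, $\eps^2m\ge n^c$ and $|\partial T|\le\eps^2m$, the first term dominates for every $i$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Revealing the possible edges}

We return to the unconditioned Gaussian law. Put $\delta_0=(\log n)^{-2}$. Write $w_i=\tilde w_i+h_i$, where $\tilde w_i\sim\mathcal N(0,(\sigma_i^2-\delta_0^2)I_d)$ and $h_i\sim\mathcal N(0,\delta_0^2I_d)$ are independent. Define
\[
\tilde\alpha_i=\frac{(1-\delta_0^2)d-|\tilde w_i|^2}{2\sqrt{d\log n}},\qquad \tilde g_{ij}=\sqrt d\,\frac{\ip{\tilde w_i}{\tilde w_j}}{|\tilde w_i||\tilde w_j|}.
\]
Gaussian tail bounds show that, w.o.p., $\tilde\alpha_i=\alpha_i+o(1)$ and $\tilde g_{ij}=\sqrt d\ip{v_i}{v_j}+o(1)$ for all $i\ne j$.

Condition on the \emph{radii} $(\sigma_i,|u_i|,|\tilde w_i|)_{i\in V}$. With probability $1-o(1)$, we have $|u_i|\le2\mu$, $|\tilde w_i|^2=(\sigma_i^2+o(1))d$ and $\tilde\alpha_i\le1+o(1)$ for all $i$, and the depth counts of Appendix~\ref{app:prelim} and~\eqref{eq:sums} hold for the $\tilde\alpha_i$. Fix such radii. Renumber the vertices so that $\tilde\alpha_1\ge\dots\ge\tilde\alpha_n$, and put $p_j=p(\tilde\alpha_j)$. The $p_j$ are nonincreasing and have sum $\lesssim1$, so $p_j\lesssim1/j$.

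Let $S=\{1,\dots,N\}$, with $N$ determined by the radii. The algorithm will see the edges that start in $S$. Define an undirected graph $\tG$ by joining $i$ and $j$ whenever
\[
i\in S\quad\text{and}\quad\tilde g_{ij}\ge\sqrt{2\log(1/p_j)}-\eta_n'\ell ,
\]
where $\eta_n'\to0$ slowly. By Lemma~\ref{lem:score}, with probability $1-o(1)$ every edge of $G$ that starts in $S$ lies in $\tG$. These edges and their lengths can then be computed from $\tG$ and
\[
\mathcal O=\big((|x_i|^2)_{i\in V},\ (\ip{x_i}{x_j})_{ij\in\tG}\big).
\]
So we may give the algorithm $\tG$ and $\mathcal O$. By Fact~\ref{fact} iii),
\[
\Pr(ij\in\tG)\lesssim q_{ij}:=\mathbf 1_S(i)p_j+\mathbf 1_S(j)p_i .
\]
By rotation invariance, these events are independent along any self-avoiding path. Finally, put
\[
\omega_j=1+Np_j/d .
\]

\subsection{Reduction to independent observations}

\begin{theorem}[Simulation]\label{thm:sim}
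There are numbers $\tau_j>0$ with $\tau_j^{-2}\lesssim\omega_j$, and side information $\mathcal S$ that contains $\tG$ and is independent of the labels, with the following property. Let
\[
Y_{lj}=u_lu_j/\sqrt d+\tau_jZ_{lj}\qquad(lj\in\tG,\ l<j),
\]
where the $Z_{lj}$ are new independent standard Gaussians. A randomized function of $(\mathcal S,Y)$ produces $\mathcal O'$ such that $(y,\mathcal S,\mathcal O')$ and $(y,\mathcal S,\mathcal O)$ are at total variation distance $o(1)$.
\end{theorem}

Since the norms are observed exactly, the hidden noise is confined to spheres. The following lemma shows that it still contains an independent Gaussian summand.

\begin{lemma}\label{lem:sphere}
Let $\log n\le L\le n^{o(1)}$, $m\le L$ and $D\ge n^c$, with $D-m$ even. Let $X$ be an $m$-dimensional orthogonal projection of a uniform point on the sphere of radius $\varrho$ in $\R^D$, where $D/2\le\varrho^2\le2D$. Up to negligible total variation distance, $X$ has the law of $X'+L^{-2}Z$, where $Z\sim\mathcal N(0,I_m)$ is independent of $X'$.
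\end{lemma}

\begin{proof}
On $|x|<\varrho$, the density of $X$ is the polynomial $P(x)=C(1-x\cdot x/\varrho^2)^q$, where $q=(D-m-2)/2$. For real $x$ with $|x|\le2L$ and any $z\in\mathbb C^m$,
\begin{equation}\label{eq:poly}
\Big|\frac{P(x+z)}{P(x)}-1\Big|=\Big|\Big(1-\frac{2x\cdot z+z\cdot z}{\varrho^2-|x|^2}\Big)^q-1\Big|\le e^{8L|z|+2|z|^2}-1 .
\end{equation}
Let $Z'$ be an independent copy of $Z$, and put $Q(x)=\E P(x+\mathrm iL^{-2}Z')$. This is a real polynomial. Every nonconstant monomial in $Z+\mathrm iZ'$ has mean zero, so
\[
\E Q(x+L^{-2}Z)=P(x).
\]
Since $m\le L$, \eqref{eq:poly} gives $Q=(1+o(1))P$ on $|x|\le2L$. Let $Q_0$ equal $Q$ on this ball and $0$ elsewhere. Then $Q_0$ is nonnegative and at most twice the density of $X$.

For $|x|\le L$, the functions $Q$ and $Q_0$ differ at $x+L^{-2}Z$ only if $|Z|>L^3$. Apply~\eqref{eq:poly} with $z=L^{-2}(Z+\mathrm iZ')$ and use Cauchy--Schwarz. This shows that $\E Q_0(x+L^{-2}Z)=P(x)$ up to a negligible relative error. The integral of $\E Q_0(x+L^{-2}Z)$ over $|x|>L$ is at most $2\Pr(|X+L^{-2}Z|>L)$. This and $\Pr(|X|>L)$ are $e^{-\Omega(L^2)}$. So we can take $X'$ with density proportional to $Q_0$.
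\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\emph{Step 1: making inner products linear.} Call a neighbor $i$ of $j$ in $\tG$ a \emph{parent} if $i<j$, and a \emph{child} if $i>j$. A child is \emph{near} if $i\le d^{1/3}j$, and \emph{far} otherwise. Given $\tilde w_j$, the edges at $j$ are independent. So $j$ has $\lesssim1+\sum_{i<j}p_i\lesssim1$ parents, and $\lesssim1+d^{1/3}jp_j\lesssim d^{1/3}$ near children.

Fix a deterministic integer $L$ with $\log n\le L\le n^{o(1)}$ such that w.o.p.\ every vertex has fewer than $L$ parents. Fix $L$ disjoint blocks of $\lfloor d/L\rfloor$ coordinates of $\R^d$. Greedy coloring assigns a block to each vertex so that adjacent vertices get different blocks. Let $\Pi_j$ project onto the block of $j$.

Let $\mathcal S$ consist of the radii, all $\tilde w_j$, and all $(I-\Pi_j)h_j$. Given $\mathcal S$, the labels are uniform. The vectors $\xi_j=\Pi_jh_j$ are independent of the labels and of each other, and are centered Gaussians with covariance $\delta_0^2\Pi_j$. The vectors
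\[
a_j=\Pi_j\tilde w_j,\qquad b_{ji}=\Pi_jw_i/\sqrt d\quad(ij\in\tG)
\]
are determined by $\mathcal S$. After subtracting known terms, $\mathcal O$ is equivalent to the numbers $|a_j+\xi_j|^2$ and
\[
O_{ij}=u_iu_j/\sqrt d+\ip{\xi_i}{b_{ij}}+\ip{\xi_j}{b_{ji}}\qquad(ij\in\tG).
\]

\emph{Step 2: two properties of $\mathcal S$.} W.o.p.\ the following hold for every $j$, with a deterministic $\Gamma=n^{o(1)}$.
\begin{enumerate}
\item[(a)] Take $a_j$ and the $b_{ji}$ for the parents and near children $i$ of $j$. After normalization, their Gram matrix is $\succeq I/2$. Also $|b_{ji}|^2\ge1/(2L)$.
\item[(b)] $\big\|\sum_{i\text{ child of }j}\omega_ib_{ji}b_{ji}^\top\big\|\le\Gamma\omega_j$.
\end{enumerate}
For (a), take a union bound over all blocks and all pairs of vertices. The projections of $w_i$ and $\tilde w_i$ have squared norm at least $d/(2L)$. For distinct vertices, their inner products are $\tO(\sqrt d)$. So the Gram matrix has $\lesssim d^{1/3}$ rows and off-diagonal entries $\tO(d^{-1/2})$, and Gershgorin's theorem applies.

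For (b), it suffices to bound $\sum_{i>j}\mathbf 1\{ij\in\tG\}\,\omega_iw_iw_i^\top/d$. Given $\tilde w_j$, its terms are independent and have norm $\lesssim\omega_j$. For a fixed unit vector $e$ we have $\ip{w_i}e^2\lesssim1$. Up to a negligible term, the mean of the sum therefore has norm
\[
\lesssim\frac1d\sum_{i>j}q_{ij}\omega_i\le\frac1d\Big(p_j\sum_{i\in S}\omega_i+\omega_j\sum_ip_i\Big)\lesssim\frac{Np_j+\omega_j}d\lesssim\omega_j .
\]
Fact~\ref{fact} i) gives (b).

Fix such an $\mathcal S$ and define
\[
\Lambda=\delta_0^{-2}+32L^5\Gamma,\qquad \Omega_j=\Lambda^{1+3\log(n/j)/\log d}\,\omega_j,\qquad \tau_j^{-2}=32L^5\Omega_j .
\]
The exponent of $\Lambda$ is bounded, so $\tau_j^{-2}\lesssim\omega_j$. For a far child of $j$, this exponent is smaller by at least one. Hence (b) gives
\begin{equation}\label{eq:precision}
\delta_0^{-2}+\Big\|\sum_{i\text{ far child of }j}\tau_i^{-2}b_{ji}b_{ji}^\top\Big\|\le\Omega_j .
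\end{equation}

\emph{Step 3: one vertex.} For each child $i$ of $j$, define the \emph{measurement}
\[
\mu_{ji}=\ip{\xi_j}{b_{ji}}+\tau_iZ_{ji}',
\]
with new independent standard Gaussians $Z'_{ji}$. Let $\mathcal D_j$ consist of $|a_j+\xi_j|^2$ and these measurements. We claim that, up to negligible total variation distance,
\begin{equation}\label{eq:one}
\Big(\mathcal D_j,\ (\ip{\xi_j}{b_{jl}})_{l\text{ parent}}\Big)\ \overset{\rm law}=\ \Big(\mathcal D_j,\ (R_l+\sqrt2\,\tau_jZ_l)_{l\text{ parent}}\Big)
\end{equation}
for some random vector $R$, where the $Z_l$ are independent standard Gaussians, independent of $(\mathcal D_j,R)$.

Let $F$ be the subspace of the block of $j$ that is orthogonal to $a_j$ and to $b_{ji}$ for all near children $i$. Its dimension is $(1-o(1))d/L$. Condition on the measurements and on the component of $\xi_j$ orthogonal to $F$. By~\eqref{eq:precision}, the component in $F$ is then Gaussian with precision matrix $\preceq\Omega_jI$. With $t^2=1/(2\Omega_j)$, we can therefore write
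\[
\xi_j=\xi^0+t\,g,
\]
where $g$ is a standard Gaussian vector in $F$, independent of $\xi^0$ and the measurements.

The vector $\xi^0$ is centered Gaussian with covariance $\delta_0^2\Pi_j-t^2\Pi_F$, and $t<\delta_0$. So $\Pi_F\xi^0$ has a uniform direction in $F$. Let $m<L$ be the number of parents. By (a), the vectors $\Pi_Fb_{jl}$ of the parents have Gram matrix $\succeq I/(4L)$. W.o.p.\ at most half of $|\Pi_F\xi^0|^2$ lies in their span. In that case, their projections to $F'=F\cap(\xi^0)^\perp$ have Gram matrix $\succeq I/(8L)$. If necessary, remove from $F'$ one more direction, orthogonal to these projections, so that $\dim F'-m$ is even.

Since $a_j\perp F$,
\[
|a_j+\xi_j|^2=|a_j+\xi^0|^2+2t\ip{\xi^0}g+t^2|g|^2 .
\]
This depends on $g'=\Pi_{F'}g$ only through $|g'|$. Condition on $\xi^0$, the measurements, $g-g'$ and $|g'|$. These determine $\mathcal D_j$, and $g'$ is uniform on a sphere in $F'$ whose radius w.o.p.\ satisfies the hypothesis of Lemma~\ref{lem:sphere}. Apply that lemma to the span of the $\Pi_{F'}b_{jl}$. The vector $(\ip{\xi_j}{b_{jl}})_l$ then has an independent Gaussian summand with covariance at least
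\[
\frac{t^2L^{-4}}{8L}\,I=2\tau_j^2I .
\]
Absorbing the excess into $R$ proves~\eqref{eq:one}.

\emph{Step 4: removing the vertices.} For $0\le j\le n$, let the observation $\mathcal O_j$ consist of
\begin{itemize}
\item $|a_l+\xi_l|^2$ for $l\le j$, and $O_{li}$ for the edges with $l<i\le j$;
\item $Y_{li}$ for the edges with $l<i$ and $i>j$;
\item $\mu_{li}$ for the edges with $l\le j<i$.
\end{itemize}
Then $\mathcal O_n=\mathcal O$ and $\mathcal O_0=Y$. In $\mathcal O_j$, the vector $\xi_j$ enters only through the left side of~\eqref{eq:one}. That side is independent of the labels and of all other randomness in $\mathcal O_j$.

Given $\mathcal O_{j-1}$, sample $(\mathcal D_j,R)$ independently, from a law that depends only on $\mathcal S$. For each parent $l$ of $j$, set
\[
O_{lj}:=R_l+Y_{lj}+\mu_{lj}=\frac{u_lu_j}{\sqrt d}+\ip{\xi_l}{b_{lj}}+R_l+\tau_j(Z_{lj}+Z_{lj}'),
\]
and discard $Y_{lj}$ and $\mu_{lj}$. By~\eqref{eq:one}, this produces $\mathcal O_j$ with negligible error, for every value of the labels. Composing the $n$ steps proves the theorem.
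\end{proof}

\subsection{Percolation}

We use the Gaussian case of~\cite[Theorem 3.6]{AB20}.

\begin{theorem}[Abbe and Boix-Adser\`a]\label{thm:AB}
Let $y$ be uniform on $\{\pm1\}^V$. On each edge $ij$ of a fixed graph, observe $Y_{ij}=\sqrt{s_{ij}}\,y_iy_j+Z_{ij}$, with independent standard Gaussian noise. Open each edge independently with probability $\E\tanh^2(s_{ij}+\sqrt{s_{ij}}Z_{ij})$. Then $\E\big[\E[y_ay_b\mid Y]^2\big]$ is at most the probability that an open path joins $a$ and $b$.
\end{theorem}

The opening probability is at most $\min(1,s_{ij}+s_{ij}^2)\le2s_{ij}$.

\begin{lemma}\label{lem:perc}
Let $T$ be an initial segment of the vertices, determined by the radii. Put $V_0=V\setminus T$ and $P_T=\sum_{l\in T}p_l$. Suppose that $T=\emptyset$ or $N=n$, and that
\begin{equation}\label{eq:cond}
\eps^4N\sum_{j\in V_0}p_j^2\le n^{-c},\qquad \eps^4nP_T\max_{j\in V_0}p_j\le n^{-c}.
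\end{equation}
Then $\E\big[\E[y_ay_b\mid\mathcal S,Y]^2\big]\le n^{-c}$ for all distinct $a,b\in V_0$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:AB} given $\mathcal S$, with $s_{ij}\lesssim\eps^2\min(\omega_i,\omega_j)$, and then average over $\mathcal S$. For a suitable $\Gamma=n^{o(1)}$, a self-avoiding path is present and open with probability at most the product, over its edges, of
\[
\Gamma\eps^2\min(\omega_i,\omega_j)\,q_{ij}.
\]
Regard $p$ and $\bar\omega=\omega\mathbf 1_S$ as vectors on $V_0$. Inside $V_0$, these edge weights are at most the entries of
\[
Q=\Gamma\eps^2(\bar\omega p^\top+p\bar\omega^\top).
\]
Since $1/d\le\eps^2$, the first condition in~\eqref{eq:cond} gives
\[
\|\bar\omega\|^2\le2N+2N^2\|p\|^2/d^2\le4N,\qquad \|Q\|\le4\Gamma\eps^2\sqrt N\,\|p\|\le n^{-c}.
\]
So an open path inside $V_0$ joins $a$ to $b$ with probability at most $\sum_{r\ge1}\|Q\|^r\le n^{-c}$.

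It remains to bound the probability that $a$ is joined to $T$. Here we may assume $N=n$, so that $\bar\omega=\omega$. The total weight from $i\in V_0$ to $T$ is at most $2\Gamma\eps^2P_T\,\omega_i$. Put $\phi=\omega+16\Gamma\eps^2n\,p$. Then
\[
Q\phi=\Gamma\eps^2\ip p\phi\,\omega+\Gamma\eps^2\ip\omega\phi\,p\le o(1)\,\omega+(4+o(1))\Gamma\eps^2n\,p\le\phi/2
\]
entrywise. Sum over paths stopped on first reaching $T$. The probability is at most
\[
2\Gamma\eps^2P_T\sum_{r\ge0}(Q^r\phi)_a\le4\Gamma\eps^2P_T\phi_a\lesssim\eps^2+\eps^4nP_Tp_a\le n^{-c},
\]
where we used $P_T\lesssim1$ and $1/d\le\eps^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:induced}}

Let $\C$ be the set to be shown unrecoverable. If $\C=V$, put $\widetilde\C=V$. If $\C=\C_\alpha$, put $\widetilde\C=\{j:\tilde\alpha_j\ge\alpha-\eta_n'\}$. In both cases $\widetilde\C$ is determined by the radii, and with probability $1-o(1)$ we have $\C\subset\widetilde\C$ and $|\widetilde\C|=n^{o(1)}|\C|\ge n^c$.

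Suppose that~\eqref{eq:cond} holds and that $|T|\le n^{-c}|\widetilde\C|$. Given an algorithm, let $z$ be its output restricted to $\C\cap\widetilde\C\cap V_0$. The norms determine $\C$. So, by Theorem~\ref{thm:sim}, at a cost $o(1)$ in probability we may take $z$ to be a randomized function of $(\mathcal S,Y)$. Lemma~\ref{lem:perc} gives
\[
\E\Big(\sum_iz_iy_i\Big)^2\le|\widetilde\C|+\sum_{a\ne b\in\widetilde\C\cap V_0}\E\big|\E[y_ay_b\mid\mathcal S,Y]\big|\le n^{-c}|\widetilde\C|^2 .
\]
The vertices of $T$ add at most $|T|$ to the overlap. Markov's inequality now shows that $\C$ is unrecoverable. It remains to choose $S$ and $T$.

\emph{Theorem~\ref{thm:lower} i).} Take $N=n$ and $T=\emptyset$. By~\eqref{eq:sums}, $\eps^4n\sum p_j^2\lesssim n^{2\theta_*-2\theta}$, so~\eqref{eq:cond} holds.

\emph{Theorem~\ref{thm:induced}.} Take $S=\widetilde\C$ and $T=\emptyset$. Then $N=n^{1-\alpha^2+o(1)}$ and $\eps^4N\sum p_j^2\lesssim n^{2\theta_*-2\theta-\alpha^2}$, so~\eqref{eq:cond} holds.

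\emph{Theorem~\ref{thm:lower} ii).} Fix $\beta\in(\alpha,\alpha_c^-)$, with $\alpha=0$ if $\C=V$. Take $N=n$ and $T=\{j:\tilde\alpha_j>\beta\}$. Then $|T|\lesssim n^{1-\beta^2}\le n^{-c}|\widetilde\C|$. Write $p(a)=n^{-\bar f(a)}$. By~\eqref{eq:count}, condition~\eqref{eq:cond} follows if both
\[
\max_{0\le a\le\beta}\big(2-a^2-2\bar f(a)\big)\qquad\text{and}\qquad 1-\bar f(\beta)+\max_{\beta\le a\le1}\big(1-a^2-\bar f(a)\big)
\]
are less than $2\theta$.

If $\pi=1$, then $\bar f=f$, and by~\eqref{eq:squares} both are at most $\Phi(\beta)<2\theta$. In general, \eqref{eq:squares} gives $\bar f(a)\ge1-a^2$ for all $a\in[0,1]$, and $\bar f(a)=f(a)$ for $a\ge\rho$. If $\beta\ge\rho$, then $\alpha_c^-=\alpha_c$, and both expressions are at most $\max(\rho^2,\Phi(\beta))=\Phi(\beta)<2\theta$. If $\beta<\rho$ and $\pi<1$, both are at most $\beta^2$. This is less than $2\theta$, either because $2\theta\ge\rho^2$ or because $\beta<\sqrt{2\theta}$. \qed

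\end{document}
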